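# Weights Make Non-Adaptive Threshold Evaluation Over a Sample Harder

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a fixed test order that minimizes the average number of tests needed to evaluate a linear threshold formula over a given sample. For $k$-of-$n$ formulas, recent work shows that this problem can be approximated within a factor of 4, which is optimal unless P = NP. We prove that for general linear threshold formulas, approximation within a factor of 4.999 is NP-hard. This holds even when all examples are positive and the coefficients are positive integers bounded by a constant. We also give a randomized 7-approximation algorithm for arbitrary integer coefficients. Both results assume unit costs and compare against the best fixed test order.

## 1 Introduction

Hellerstein, Kletenik and Lin [12] introduced *Sample-Based Boolean Function Evaluation* (Sample-BFE). The input is a Boolean function and a sample of assignments. The task is to find a testing strategy that evaluates the function correctly on every assignment and has minimum average cost on the sample. For unit costs, they approximated the best non-adaptive strategy within a factor of 56 for $k$-of-$n$ formulas, and within $O(\log Q)$ for functions having a suitable submodular utility function with goal value $Q$.

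They asked whether Sample-BFE has a constant-factor approximation for linear threshold formulas. Constant factors are known when the attributes are independent, for both adaptive [6] and non-adaptive [10] strategies. Subsequent general bounds for samples are logarithmic [11].

We treat the non-adaptive, unit-cost version of this question. For $k$-of-$n$ formulas, that version is a special case of generalized min-sum set cover. The approximation factor for that problem has been reduced to 4.642 [1], then to 4.509 [3], and in a recent preprint to 4 [16]. The last bound matches the hardness result of Feige, Lovász and Tetali [9], which applies already to the OR function. To our knowledge, their $4-\varepsilon$ was also the best hardness factor known for linear threshold formulas, so one might expect the factor 4 to extend to them.

We show that it does not extend, unless P = NP. Theorem 1 gives NP-hardness of every factor below an explicit constant $\rho=4.9992\ldots$. Since $\rho>4.642$, the resulting separation of weighted from unweighted formulas already follows from the algorithm in [1]. Theorem 2 gives a randomized 7-approximation, which answers this version of the question affirmatively. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best factor achievable in randomized polynomial time therefore lies between $\rho$ and 7. We do not determine its exact value.

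The lower bound is our main contribution. It uses a single linear inequality to imitate the AND of two ORs. The main obstacle is that Sample-BFE has only one formula, so a variable has the same coefficient in every example. We must prevent a strategy from benefiting by favoring some coefficients over others. The upper bound is a combination of existing techniques.

## 2 Definitions

A linear threshold formula (LTF) is an inequality $\sum_{i=1}^n a_ix_i\ge\theta$ with integers $a_i$ and $\theta$. Its value $f(x)$ is 1 exactly when $x\in\{0,1\}^n$ satisfies the inequality. A $k$-of-$n$ formula has all $a_i=1$ and $\theta=k$. By complementing variables, we may assume that all $a_i\ge0$. We write $[n]=\{1,\dots,n\}$.

A set $S$ of variables *certifies* an example $x$ if the values of $x$ on $S$ determine $f(x)$. We say that $S$ *covers* $x$ if $\sum_{i\in S}a_ix_i\ge\theta$. A positive example is certified exactly when it is covered. A negative example is certified exactly when $\sum_{i\in S}a_i(1-x_i)\ge\sum_{i=1}^n a_i-\theta+1$.

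A non-adaptive strategy is a permutation of the variables. With unit costs, its cost on $x$ is the length of its shortest prefix that certifies $x$. As in [12], NONADAPT denotes the minimum average cost of such a strategy over the sample. The sample size is $m$.

The lower bound is expressed through the function
$$F(y)=1-(1-e^{-y})^2 .$$
Let $y_0=1.25643\ldots$ be the positive root of $e^y=1+2y$, and let $b=-F'(y_0)=0.40726\ldots$. Define
$$\Phi(y)=\begin{cases}1-by,&0\le y\le y_0,\\ F(y),&y\ge y_0.\end{cases}$$
The derivative of $(1-F(y))/y$ has the sign of $1+2y-e^y$. Thus this ratio is largest at $y_0$, where it equals $b$, and so $\Phi\le F$. Since $F$ is convex for $y\ge\ln2$, the function $\Phi$ is differentiable and convex, and it decreases from 1 to 0. We define $\rho$ by
$$\sqrt\rho=\int_0^\infty\sqrt{|\Phi'(y)|}\,dy=(1+y_0)\sqrt b+\sqrt2\arcsin\big(e^{-y_0/2}\big).\tag{1}$$
The part of the integral beyond $y_0$ is evaluated by substituting $s=e^{-y/2}$. Numerically, $\rho=4.9992\ldots$.

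## 3 Hardness of non-adaptive Sample-BFE for linear threshold formulas

Our reduction has the same outline as that of Feige et al. [9]. We first prove a gap for partial coverage, and then combine copies of the gap instance with multiplicities proportional to $1/j^2$. The gap instance distributes labels at random among several provers, as in Feige's partition systems [8].

**Theorem 1.** *For every constant $\alpha$ with $1\le\alpha<\rho$, it is NP-hard to approximate NONADAPT within a factor of $\alpha$ for linear threshold formulas with unit costs. This holds even if the examples are distinct and positive, and the coefficients are positive integers bounded by a constant depending only on $\alpha$.*

The following informal calculation explains where $F$ comes from. An example contains *large* variables, whose coefficients fall just short of the threshold, and *small* variables, whose coefficients make up these shortfalls. The shortfalls come in many widely separated scales. A planted solution supplies one large and one small variable of the same scale.

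A strategy that cannot find the planted solution, and spends $y$ times as much, should obtain a Poisson($y$) number of variables of each kind, at independent scales. It fails if it gets no large variable. It also fails if it gets one large variable and all its small variables have lower scales. The total probability is
$$e^{-y}+ye^{-y}\int_0^1e^{-yt}\,dt=F(y).$$
For the OR function, the corresponding probability is only $e^{-y}$.

Sections 3.1 and 3.2 choose the coefficients so that no allocation of tests among them makes the failure probability noticeably smaller than $\Phi(y)$. Sections 3.3 and 3.4 give the reduction.

### 3.1 An inequality for Poisson mixtures

Let $G(y)=\int_0^1e^{-yt}\,dt$.

**Lemma 1.** *If $X\ge0$ is a random variable with finite mean $y$, then $\mathbb E\big[e^{-X}(1+G(y)X)\big]\ge\Phi(y)$.*

*Proof.* Write $G=G(y)$ and $\varphi(x)=e^{-x}(1+Gx)$. The function $G(\cdot)$ is decreasing, and $0.659<G(0.9)<2/3$.

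Suppose $y\le0.9$. Then $\varphi(x)\ge e^{-x}(1+0.659x)$. The derivative of the latter function has minimum value $-0.659\,e^{-(2-1/0.659)}>-0.407>-b$. Hence $\varphi(x)\ge1-bx$ for all $x\ge0$, and $\mathbb E\varphi(X)\ge1-by=\Phi(y)$.

Suppose $y>0.9$. We claim that the tangent to $\varphi$ at $y$ lies below $\varphi$ on $[0,\infty)$. We have $\varphi''(x)=e^{-x}(1-2G+Gx)$. So $\varphi$ is concave to the left of $2-1/G$ and convex to the right of it, and $2-1/G<1/2<y$. It therefore suffices to check the claim at $x=0$, where the tangent has value $e^{-y}(1+y+Gy^2)$. This is at most $1=\varphi(0)$, because
$$\frac{e^y-1-y}{y^2}\ge\frac12+\frac y6+\frac{y^2}{24}>\frac23>G .$$
Taking expectations gives $\mathbb E\varphi(X)\ge\varphi(y)=F(y)\ge\Phi(y)$. □

### 3.2 Choosing the coefficients

Fix integers $r\ge2$ and $L\ge1$, and let $M=2rL$. To each pair $p<q$ of positive integers we assign the coefficient
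$$w(p,q)=2M^q-M^p .$$
A *pattern* $P$ in $[D]$ is an increasing sequence of $3r+1$ elements of $[D]$, written
$$i_1<p_1<q_1<i_2<p_2<q_2<\dots<i_r<p_r<q_r<d .$$
It has $2r$ *roles*, with distinct pairs. For $c\in[r]$, *large role $c$* has the pair $(i_c,d)$, and *small role $c$* has the pair $(p_c,q_c)$. The same pair may be large in one pattern and small in another. For every $c$,
$$w(i_c,d)+w(p_c,q_c)\ge2M^d.\tag{2}$$

Suppose each role is given a nonnegative integer count. We call the counts *deficient* if one of the following holds:

- All large counts are 0.
- Some large role $c$ has count 1, all other large counts are 0, and small roles $c,\dots,r$ have count 0.

Decreasing counts preserves deficiency.

**Lemma 2.** *If the counts are deficient and each is at most $L$, then the sum over all roles of count times coefficient is less than $2M^d$.*

*Proof.* The small counts sum to at most $rL$. In the first case, the total is less than $rL\cdot2M^{d-1}=M^d$. In the second case, every small role $c'$ with positive count has $q_{c'}<i_c$. The total is then less than $2M^d-M^{i_c}+rL\cdot2M^{i_c-1}=2M^d$. □

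An *array* $Z$ assigns a value $Z_{pq}\in\{0,\dots,L\}$ to each pair $p<q$ in $[D]$. It will describe how many tests a strategy devotes to each coefficient. Let $\operatorname{avg}(P,Z)$ be the average of $Z$ over the $2r$ pairs of $P$. Let $\operatorname{fail}(P,Z)$ be the probability of deficiency when each role, with pair $(p,q)$, independently receives a $\mathrm{Bin}(Z_{pq},1/r)$ count.

We need one distribution on patterns that works against all arrays. The use of Ramsey's theorem to make numerical values uninformative beyond their order goes back at least to Moran, Snir and Manber [14]. We use it through the following result of Dodos, Tyros and Valettas. It combines Proposition 1.3 and Theorem 1.5 of [7], in dimension two.

**Fact 1.** *For every finite set $\mathcal X$, integer $s\ge2$ and $\eta>0$, there is an integer $D$ with the following property. Let $(Z_{pq})_{1\le p<q\le D}$ be any jointly distributed $\mathcal X$-valued random variables. Then there are indices $n_1<\dots<n_s$ in $[D]$ and a Borel map $\chi:[0,1]^3\to\mathcal X$ such that the laws of*
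$$(Z_{n_pn_q})_{1\le p<q\le s}\qquad\text{and}\qquad\big(\chi(\zeta,\xi_p,\xi_q)\big)_{1\le p<q\le s}$$
*are within total variation distance $\eta$. Here $\zeta,\xi_1,\dots,\xi_s$ are independent and uniform on $[0,1]$.*

**Lemma 3.** *For all $r\ge2$ and $L\ge1$, there are an integer $D$ and a distribution $\mu$ on patterns in $[D]$, with rational probabilities, such that the following holds. If $P\sim\mu$ and $Z$ is a random array independent of $P$, then*
$$\mathbb E\operatorname{fail}(P,Z)\ge\Phi\big(\mathbb E\operatorname{avg}(P,Z)\big)-\frac3{r-1}.$$

*Proof.* First consider a fixed pattern and an array of the form $Z_{pq}=\chi(\zeta,\xi_p,\xi_q)$. Condition on $\zeta$. All entries then have the same mean $y$. The $r$ large entries are exchangeable. The small entries are independent of each other and of the large entries, since they use disjoint indices.

Let $\lambda=\ln\frac r{r-1}$, so that $\frac1r\le\lambda\le\frac1{r-1}$. A Poisson($\lambda$) variable stochastically dominates a Bernoulli($1/r$) variable. Replacing the counts by Poisson($\lambda Z_{pq}$) counts therefore cannot increase the probability of deficiency, and we make this replacement.

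Let $X$ be $\lambda$ times the sum of the large entries, and let $z=\mathbb EX=r\lambda y$. All large counts are 0 with probability $\mathbb Ee^{-X}$. By exchangeability, the probability that large role $c$ has count 1 and the other large roles have count 0 is $\frac1r\mathbb E[Xe^{-X}]$. By Jensen's inequality, each small count is 0 with probability at least $e^{-\lambda y}=e^{-z/r}$. The probability of deficiency is thus at least
$$\mathbb Ee^{-X}+\mathbb E[Xe^{-X}]\cdot\frac1r\sum_{c=1}^re^{-zc/r}\ \ge\ \mathbb E\big[e^{-X}(1+G(z)X)\big]-\frac1r\ \ge\ \Phi(z)-\frac1r .$$
The first inequality compares a Riemann sum with $G(z)$, and the second is Lemma 1. We have $0\le z-y\le y/(r-1)$. Convexity gives $y|\Phi'(y)|\le1$, and hence $\Phi(z)\ge\Phi(y)-1/(r-1)$.

Let $\ell$ be any tangent line to $\Phi$. Then $\Phi(y)\ge\ell(y)=\mathbb E[\ell(\operatorname{avg}(P,Z))\mid\zeta]$. Averaging over $\zeta$, we obtain, for arrays of this special form,
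$$\mathbb E\big[\operatorname{fail}(P,Z)-\ell(\operatorname{avg}(P,Z))\big]\ge-\frac2{r-1}.\tag{3}$$

Now let $\gamma=\frac1{3(r-1)}$. Choose a finite set $\mathcal L$ of tangent lines whose maximum is at least $\Phi-\gamma$ on $[0,L]$. Consider the finite zero-sum game in which the maximizer chooses a pattern $P$ in $[D]$, the minimizer chooses an array $Z$ and a line $\ell\in\mathcal L$, and the payoff is
$$\operatorname{fail}(P,Z)-\ell(\operatorname{avg}(P,Z)).$$
The payoffs are bounded independently of $D$. Choose $\eta$ so that a change of $\eta$ in total variation changes an expected payoff by at most $\gamma$. Take $D$ from Fact 1, with $\mathcal X=\{0,\dots,L\}^{\mathcal L}$ and $s=3r+1$.

Fix a mixed strategy of the minimizer. For each $\ell\in\mathcal L$, independently draw $Z^\ell$ from the conditional law of $Z$ given $\ell$. (Use any array if $\ell$ has probability 0.) Together these form one $\mathcal X$-valued array, to which we apply Fact 1. The indices it provides form a pattern $P$. On these indices, every $Z^\ell$ is within distance $\eta$ of an array of the special form. By (3), this $P$ has expected payoff at least $-\frac2{r-1}-\gamma$.

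By the minimax theorem, some distribution $\mu$ on patterns guarantees this payoff against every $(Z,\ell)$. We perturb $\mu$ to make it rational, losing at most $\gamma$. Given a random $Z$ independent of $P$, choose the line in $\mathcal L$ that is highest at $\mathbb E\operatorname{avg}(P,Z)$. This loses at most another $\gamma$ and gives the stated bound. □

### 3.3 Hardness of partial coverage

A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The instance is *$\delta$-smooth* if, for every $u$ and all distinct $\sigma,\sigma'\in\Sigma$, at most a $\delta$ fraction of the neighbors $v$ of $u$ have $\pi_{uv}(\sigma)=\pi_{uv}(\sigma')$. This notion is due to Khot [13].

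**Fact 2.** *For every $\delta>0$, it is NP-hard to distinguish the following cases for $\delta$-smooth instances whose degrees and alphabet sizes are constants depending on $\delta$. Yes: some labeling satisfies all edges. No: every labeling satisfies at most a $\delta$ fraction of the edges.*

Without smoothness, this is the PCP theorem together with parallel repetition [15], applied to the regular formulas of [8]. To add smoothness, take $U^T$ as the left side, where $T=\lceil1/\delta\rceil$. Join each tuple to every tuple obtained by replacing one coordinate with a neighbor in $V$. The edge map applies the original map in that coordinate and the identity in the others. The new graph is biregular, and its edges split into copies of the old instance, so both cases are preserved. Two labels that differ in a coordinate can collide only if that coordinate is replaced.

**Lemma 4.** *For every $\varepsilon>0$ there is a polynomial-time reduction from an NP-hard promise problem that outputs an LTF, a multiset of assignments and a positive integer $B$, with the following properties. The coefficients and threshold are positive integers bounded in terms of $\varepsilon$.*

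- *In the Yes case, some set of at most $(1+\varepsilon)B$ variables covers all the assignments.*
- *In the No case, for every $y\ge0$, every set of at most $yB$ variables leaves at least a $\Phi(y)-\varepsilon$ fraction of the assignments uncovered.*

*Proof.* Choose $y^*$, $r$, $L$ and $\delta$, in this order, so that
$$\Phi(y^*)\le\varepsilon,\qquad\frac3{r-1}\le\frac\varepsilon3,\qquad\frac{2ry^*}L\le\frac\varepsilon3,\qquad4r^2L^2\delta\le\frac\varepsilon3 .$$
Take $D$ and $\mu$ from Lemma 3. Since $\mu$ is rational, we can fix a finite set $\Gamma$ of *groups*, each carrying a pair, with the following property. The pair of a uniformly random group has the same distribution as the pair of a uniformly random role of $P\sim\mu$. All these objects depend only on $\varepsilon$.

Take an instance from Fact 2 and let $B=|\Gamma||U|$. By taking disjoint copies of the instance, we may assume that $D\le\varepsilon B$.

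*The formula.* The threshold is $\theta=2M^{D+1}$. For each $g\in\Gamma$, $u\in U$ and $\sigma\in\Sigma$, there is a variable $x_{g,u,\sigma}$. Its coefficient is $w(p,q)$, where $(p,q)$ is the pair of $g$. For each $d\in[D]$, there is an offset variable $o_d$ with coefficient $\theta-2M^d$.

*The assignments.* A random assignment is generated as follows.

1. Independently choose $P\sim\mu$, a uniform $v\in V$, and a uniform function $h:\Sigma'\to[r]$.
2. For each of the $2r$ roles, independently choose a uniform neighbor $u$ of $v$, and a uniform group $g$ among those carrying the role's pair.
3. For each role, with number $c$ and choices $(g,u)$, set $x_{g,u,\sigma}=1$ for all $\sigma$ such that $h(\pi_{uv}(\sigma))=c$.
4. Set $o_d=1$, where $d$ is the last element of $P$. Set all remaining variables to 0.

Apart from $v$, all choices come from fixed finite rational distributions. So this is the uniform distribution on a multiset of $O(|V|)$ assignments, which we output.

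*Yes case.* Fix a satisfying labeling. Take all offset variables, and all $x_{g,u,\sigma}$ such that $\sigma$ is the label of $u$. This set has $B+D$ elements. Given an assignment, let $c$ be the image under $h$ of the label of $v$. Large role $c$ and small role $c$ each set one chosen variable to 1. By (2), these two variables and $o_d$ cover the assignment.

*No case.* The claim is trivial for $y>y^*$. Let $y\le y^*$, and let $S$ contain at most $yB$ variables. The *list* of a role with choices $(g,u)$ is
$$S_{g,u}=\{\sigma:x_{g,u,\sigma}\in S\}.$$
For a uniformly random role, $(g,u)$ is uniform on $\Gamma\times U$. Its list therefore has expected size at most $y$. By Markov's inequality, the probability that some role has a list longer than $L$ is at most $2ry/L\le\varepsilon/3$.

The *projection* of an entry $\sigma$ of this list is $\pi_{uv}(\sigma)$. A *collision* is a pair of entries with the same projection, taken from one or two lists of size at most $L$. We bound the probability of a collision.

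For a single role, condition on $P$, $g$ and $u$. Then $v$ is a uniform neighbor of $u$. By smoothness, a collision within the list has probability at most $L^2\delta$.

For two different roles, condition on $P$ and on their groups $g,g'$. Let $\beta$ be the probability of a collision between their lists. Label each $u\in U$ with a uniform element of $S_{g,u}$. Label each $v\in V$ by choosing a uniform neighbor $u'$ and projecting a uniform element of $S_{g',u'}$. Use arbitrary labels when a list is empty. In expectation this labeling satisfies at least a $\beta/L^2$ fraction of the edges, so $\beta\le L^2\delta$.

Hence a collision occurs with probability at most $4r^2L^2\delta\le\varepsilon/3$.

Long lists and collisions do not depend on $h$. Fix all other choices, and suppose that neither occurs. Define the count of a role to be the number of variables of $S$ that it sets to 1. Since all projections are distinct, the counts are independent over the choice of $h$, with distributions $\mathrm{Bin}(|S_{g,u}|,1/r)$. If they are deficient, Lemma 2 shows that the assignment is uncovered, even if $o_d\in S$.

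To apply Lemma 3, we generate the same distribution in a different order. Choose $v$ first. Then make the choices $(g,u)$ of Step 2 independently for every pair $(p,q)$ that is carried by some group, and set $Z_{pq}=\min\{L,|S_{g,u}|\}$. Set $Z_{pq}=0$ for all other pairs. Finally choose $P$, and let each role use the choices made for its pair. This gives the same distribution because the pairs of a pattern are distinct.

The array $Z$ is independent of $P$, and $\mathbb E\operatorname{avg}(P,Z)\le y$. The uncovered fraction is therefore at least
$$\mathbb E\operatorname{fail}(P,Z)-\frac{2\varepsilon}3\ \ge\ \Phi(y)-\varepsilon.\qquad\square$$

### 3.4 From partial coverage to average cost

*Proof of Theorem 1.* For $x>0$, define the nonincreasing function
$$\psi(x)=\int_0^\infty\min\big\{1,|\Phi'(z)|/x^2\big\}\,dz .$$
Splitting the integral at $y$ shows that, for every $y\ge0$,
$$\psi(x)\le y+\Phi(y)/x^2.\tag{4}$$
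Since $\int_0^\infty\min\{1,a/x^2\}\,dx=2\sqrt a$, equation (1) gives $\int_0^\infty\psi=2\sqrt\rho$. Fix $\eta>0$ with $\rho-\eta>\alpha$, and choose $s_0\ge1$ such that
$$\int_{\sqrt\rho/s_0}^{\sqrt\rho\,s_0}\psi(x)\,dx\ge2\sqrt\rho-\frac\eta{\sqrt\rho}.\tag{5}$$

Let $J>s_0^2$ be a large constant integer, and apply Lemma 4 with $\varepsilon=1/J$. Form one LTF from $J$ disjoint copies of the variables, keeping their coefficients and the threshold $\theta$. For each $j\in[J]$, place each assignment on copy $j$, with zeros on the other copies, and repeat it $J^2B(J!/j)^2$ times.

Finally, give each resulting example a private variable with coefficient $\theta$, equal to 1 in that example only. The examples are now distinct and positive, and $m\ge J^2B$. Copy $j$ accounts for a $1/(Wj^2)$ fraction of the sample, where $W=\sum_{j\le J}j^{-2}<2$.

In the Yes case, test the covering sets of copies $1,\dots,J$ in order. This gives
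$$\mathrm{NONADAPT}\le\sum_{j=1}^J\frac{j(1+1/J)B}{Wj^2}\le\frac BW\Big(1+\frac1J\Big)(1+\ln J).\tag{6}$$

In the No case, fix a permutation and a real number $s\in[s_0,J/s_0]$. Suppose the first $\lfloor sB\rfloor$ tests include $y_jB$ variables of copy $j$, so that $\sum_jy_j\le s$. Let $\kappa=\sqrt\rho/s$. Applying (4) with $x=j\kappa$ gives
$$\sum_{j=1}^J\frac{\Phi(y_j)}{j^2}\ \ge\ \kappa^2\sum_{j=1}^J\psi(j\kappa)-\kappa^2s\ \ge\ \kappa\int_\kappa^{J\kappa}\psi(x)\,dx-\kappa^2s\ \ge\ \frac{\rho-\eta}s .$$
The last step uses (5), since $\kappa\le\sqrt\rho/s_0$ and $J\kappa\ge\sqrt\rho\,s_0$.

The private variables tested so far affect at most an $sB/m\le1/J$ fraction of the sample. By Lemma 4, the fraction of examples with cost greater than $sB$ is therefore at least $\frac{\rho-\eta}{Ws}-\frac2J$. Integrating over $s\in[s_0,J/s_0]$ gives
$$\mathrm{NONADAPT}\ge\frac BW(\rho-\eta)\ln\frac J{s_0^2}-2B.\tag{7}$$
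As $J\to\infty$, the ratio of the bound in (7) to the bound in (6) tends to $\rho-\eta>\alpha$. A sufficiently large constant $J$ proves the theorem. □

## 4 A non-adaptive 7-approximation for linear threshold formulas with unit costs

Bansal, Gupta and Krishnaswamy [2] applied the knapsack-cover inequalities of Carr et al. [4] to generalized min-sum set cover. Bansal et al. [1] rounded the resulting linear program using a logarithmic transformation of its solution. We follow their algorithm and analysis, in continuous time. To handle unequal coefficients, we replace their tail bound with the following theorem of Dance [5].

**Fact 3.** *If $R$ is a finite sum of independent $[0,1]$-valued random variables and $\mathbb ER=\lambda$, then $\Pr[R\le1]\le\max\{e,1+\lambda\}e^{-\lambda}$.*

The bound in Fact 3 is nonincreasing in $\lambda\ge0$.

**Theorem 2.** *There is a randomized polynomial-time algorithm for Sample-BFE of linear threshold formulas with unit costs that outputs a permutation whose expected average cost is at most $7\cdot\mathrm{NONADAPT}$.*

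*Proof.* We may assume that $f$ is not constant. By Section 2, a set $S$ certifies example $j$ exactly when $\sum_{i\in S}a_{ji}\ge\theta_j$, for known numbers $a_{ji}\ge0$ and $\theta_j>0$. Let $\theta_j(A)=\theta_j-\sum_{i\in A}a_{ji}$.

*The relaxation.* Let $X_{is}$ indicate that variable $i$ is tested at step $s$, and let $Y_{js}$ indicate that example $j$ is first certified at step $s$. We require that $X$ be doubly stochastic, that $Y\ge0$, and that $\sum_sY_{js}=1$. For all $j$, $s$ and $A$ with $\theta_j(A)>0$, we also require
$$\sum_{i\notin A}\min\Big\{1,\frac{a_{ji}}{\theta_j(A)}\Big\}\sum_{s'\le s}X_{is'}\ \ge\ \sum_{s'\le s}Y_{js'}.\tag{8}$$
The objective is to minimize the average over $j$ of $C_j=\sum_ssY_{js}$. Every permutation gives a feasible solution, so the optimum is at most NONADAPT.

*The rounding.* Write $\ln^+u=\max\{0,\ln u\}$, and let
$$z_i(t)=3\sum_sX_{is}\ln^+(t/s).$$
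Independently draw times $\tau_i$ with $\Pr[\tau_i\le t]=\min\{1,z_i(t)\}$, and test the variables in increasing order of $\tau_i$. With probability 1, the times are distinct and lie in $[1,2n]$.

Fix an example $j$, and let $T$ be the first time $t$ at which $\{i:\tau_i\le t\}$ certifies it. We first bound $\mathbb ET$, and then bound the cost in terms of $T$.

Let $t\ge e^{1/3}C_j$ and $A_t=\{i:z_i(t)\ge1\}$. If $\theta_j(A_t)\le0$, then $T\le t$. Otherwise, $T>t$ implies that
$$R=\sum_{i\notin A_t}\min\Big\{1,\frac{a_{ji}}{\theta_j(A_t)}\Big\}\mathbf 1[\tau_i\le t]<1 .$$
The sequence $\ln^+(t/s)$, for $s\in[n]$, is nonnegative and nonincreasing. It is thus a nonnegative combination of indicators of prefixes of $[n]$. Taking the same combination of the inequalities (8), and then using Jensen's inequality, we get
$$\mathbb ER\ge3\sum_sY_{js}\ln^+(t/s)\ge3\ln(t/C_j).$$
We apply Fact 3 and substitute $t=C_je^{\lambda/3}$ to obtain
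$$\frac{\mathbb ET}{C_j}\le e^{1/3}+\frac13\int_1^\infty\max\{e,1+\lambda\}e^{-2\lambda/3}\,d\lambda=\frac32e^{1/3}+\frac34e^{-2(e-1)/3}<2.332 .$$

The cost on example $j$ is $1+|\{i:\tau_i<T\}|$. Let $T_i\le T$ be the certification time if $\tau_i$ is reset to 0. Then $T_i$ is independent of $\tau_i$. Also, $\tau_i<T$ implies $\tau_i<T_i$, because the reset does not change the set of variables available at time $\tau_i$. Hence
$$\Pr[\tau_i<T]\le\mathbb Ez_i(T_i)\le\mathbb Ez_i(T).$$
The function $\sum_iz_i(t)=3\sum_{s=1}^n\ln^+(t/s)$ vanishes at $t=1$ and has slope at most 3. So the expected cost is at most $1+3(\mathbb ET-1)<6.996\,C_j$.

*Implementation.* To keep the computations rational, replace $\ln^+$ on $[0,2n]$ by a continuous, nondecreasing, rational piecewise-linear function lying between $\ln^+$ and $1.0001\ln^+$. The bound on $\mathbb ET$ still holds, and the final factor is at most $1.0001\cdot6.996<7$. The remaining slack absorbs sampling to finite precision.

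The analysis uses (8) only for the sets $A_t$. These sets are nested, so there are at most $n+1$ of them, and they can be computed from $X$. As in [4], we run the ellipsoid method and check (8) only for the sets determined by the current point. Trying each of the polynomially many possible values of NONADAPT as a bound on the objective, we find a point that passes these checks and has value at most NONADAPT. We round that point. □

## 5 Open Problems

The gap between $\rho$ and 7 remains open, and we have no reason to believe that either bound is tight. A stronger relaxation could use the convex hull of the certifying sets in place of (8).

The coefficients in Theorem 1 are constants, but Fact 1 makes them enormous. Is some factor greater than 4 already NP-hard when all coefficients are 1 or 2? It would also be interesting to know whether allowing each example its own coefficient vector makes the problem strictly harder. Theorem 1 and the proof of Theorem 2 both apply to that more general problem.
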